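# Which Comparison Graphs Test Uniformity? A Characterization at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In uniformity testing we receive samples from an unknown distribution $P$ over $[n]$, and must tell whether $P$ is uniform or $\epsilon$-far from uniform in $\ell_1$. A collision-based tester places the samples on the vertices of a *comparison graph* $G=(V,E)$ and counts the edges whose endpoints agree. Meir (ITCS 2021) proved that this succeeds with probability $3/4$ if $|E|\gtrsim n/\epsilon^4$ and the number of 2-paths satisfies $c(G)\lesssim \epsilon^2|E|^2/\sqrt n$.

We replace this sufficient condition by a characterization. First, we remove the factor $\sqrt n$. We then give three deterministic conditions on $G$ that are, up to absolute constants, necessary and sufficient for error $\delta$. This holds for every graph, every $n\ge2$, every $\epsilon\le1$, and every $\delta$ below an absolute constant.

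As an application, we determine the sample complexity of the best collision-based tester in the centralized and simultaneous models. In the centralized model it is
$$\Theta\left(\frac{\sqrt{n\ln(1/\delta)}}{\epsilon^2}+\frac{\sqrt n\,\ln(1/\delta)}{\epsilon\ln(1+\epsilon\sqrt n)}\right).$$

## 1 Introduction

Counting collisions is the oldest way to test whether a distribution is uniform [GR00, BFRSW00]. For constant error it needs $O(\sqrt n/\epsilon^2)$ samples [DGPP16], which is optimal [Pan08].

**Comparison graphs.** A processor with limited memory or communication cannot compare every pair of samples. Meir [Mei21] therefore described a tester by the graph of pairs that it does compare, together with a threshold parameter $\tau$. His structural theorem guarantees error at most $1/4$ when
$$|E|\ge\frac{4n}{\tau^2\epsilon^4},\qquad |E|\ge\frac{16n}{(1-\tau)^2\epsilon^4},\qquad \frac{c(G)}{|E|^2}\le\frac{(1-\tau)^2\epsilon^2}{16\sqrt n}.\tag{1}$$
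This leaves open whether the graphs that violate (1) really fail. Meir also left open how collision counting performs when the error must be very small.

**Three ways to fail.** We show that a comparison graph can fail for just three reasons:

1. It has too few edges.
2. Its edges are concentrated on a few vertices, which may all receive light elements of a far distribution.
3. It has a dense part, on which one element may appear too often under the uniform distribution.

Our structural theorem gives the correct quantitative form of each obstruction.

### 1.1 Examples of comparison graphs

**The matching.** All comparisons are independent, so only the number of edges matters.

**The complete bipartite graph.** For $K_{a,b}$ with $a\le b$, condition (1) requires $a\gtrsim\sqrt n/\epsilon^2$. The true requirement at small constant error is $a\gtrsim1/\epsilon^2$, together with $ab\gtrsim n/\epsilon^4$. Thus very unbalanced graphs work without the preliminary check used in [DGKR19], which Meir expected to be needed.

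**The clique.** The third obstruction appears here. For constant $\epsilon$ and large $n$, the clique is sample-optimal exactly when $\ln(1/\delta)=O(\ln^2n)$. Beyond that range no comparison graph is sample-optimal.

### 1.2 Models and Results

Theorem 3 replaces the $16\sqrt n$ in (1) by $64$. Our main result, Theorem 5, is the characterization at every confidence level. It also shows that the conditions of Theorem 3 have the right order for each individual graph, at small constant error.

Corollary 7 finds the best comparison graph, up to constants, when the samples are divided among $k$ players. Appendix A answers Meir's question of whether additional comparisons can harm a tester.

### 1.3 Related Work

The closest work is [Mei21], whose variance analysis extends that of [DGPP16]. The bipartite tester is studied in [DGKR19]; see also [Can22].

For unrestricted testers, the sample complexity at error $\delta$ is $\Theta((\sqrt{n\ln(1/\delta)}+\ln(1/\delta))/\epsilon^2)$ [DGPP18]. The high-confidence results we know for collision testers concern the clique. Peebles observed that one over-represented element makes it suboptimal (see [GP22]). With $\Theta(n)$ samples, Gupta and Price [GP22] obtained its sharp constant for $\ln n\ll\ln(1/\delta)\ll n^{1/13}$, and showed suboptimality for $\epsilon\gg n^{-1/8}\ln^{1/4}n$. Skorski [Sko20] proved tail bounds for the clique, and deduced that $O(\sqrt n\ln(1/\delta)/\epsilon^2)$ samples suffice when $\epsilon\gtrsim n^{-1/4}$. Limit laws for general graphs under the uniform distribution appear in [BDM17].

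Our proofs borrow several ideas. Splitting heavy elements is due to Diakonikolas and Kane [DK16]; we use it only in the analysis. Conditioning on random coordinates to reduce correlations comes from [Mon08, RT12]. It was applied to mean-field bounds in [JKR19], and to lower tails, with a Pinsker-type inequality for rare events, by Kozma and Samotij [KS21]. Lemma 10 follows that approach. Lemma 9 uses Fuk–Nagaev truncation, and our hard distributions are two-scale versions of Paninski's [Pan08].

## 2 Preliminaries

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/4$. We put
$$L=\ln(1/\delta),\qquad \rho=\max\{\epsilon^2,1/n\}.$$
The uniform distribution on $[n]$ is $U$, and $P$ is *$\epsilon$-far* if $\|P-U\|_1\ge\epsilon$. The letter $C$ denotes a positive absolute constant that may change between occurrences.

The graph $G$ is simple and has $m=|E|\ge1$ edges. Its vertices are $1,2,\dots,|V|$, **ordered by degree**, so that $d_1\ge d_2\ge\cdots$. The number of directed 2-paths is $c(G)=\sum_v d_v(d_v-1)$.

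**Definition 1 (Collision-based tester [Mei21]).** For $\tau\in[0,1]$, the tester $(G,\tau)$ draws independent samples $X_v\sim P$ and computes $Z=\sum_{uv\in E}\mathbf 1[X_u=X_v]$. It accepts if and only if $Z<T:=m(1+\tau\epsilon^2)/n$. We write $\operatorname{err}(G,\tau)$ for its largest error probability over $U$ and all $\epsilon$-far distributions.

**Decomposing the count.** For a distribution $P$ on any finite set, let $g(i)=nP(i)-1$ and $\alpha=\mathbb E_P\,g=n\|P\|_2^2-1$. Define
$$W=\sum_v d_v\big(\alpha-g(X_v)\big),\qquad Y=\sum_{uv\in E}\Big(\mathbf 1[X_u=X_v]-P(X_u)-P(X_v)+\|P\|_2^2\Big).$$
Expanding gives Hoeffding's decomposition
$$nZ=m(1+\alpha)-W+nY.\tag{2}$$
Under $U$ we have $\alpha=W=0$ and $Y=Z-m/n$.

**Entropy budgets.** For $r,\ell>0$ let
$$\varphi_r(x)=x\ln(1+x/r),\qquad B_r(\ell)=\Big\{x\in[0,1]^V:\ \sum_v\varphi_r(x_v)\le\ell\Big\}.$$
One may think of $\varphi_r(x_v)$ as the cost of forcing sample $v$, with probability $x_v$, into a set of mass $r$.

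On $x\ge 0$ the function $\varphi_r$ is increasing and convex, and $\varphi_r(x)/x^2$ is decreasing and at most $1/r$. Since $\varphi_r(x)\ge x^2/(r+x)$,
$$x\le\varphi_r(x)+\sqrt{r\varphi_r(x)}.\tag{3}$$
We also define
$$\Phi_p(\ell)=\max_{x\in B_p(\ell)}\sum_{uv\in E}x_ux_v,\qquad R_p(\ell)=\sqrt{pm\ell}+\ell+\Phi_p(\ell),\qquad R=R_{1/n}.$$
For $a\ge1$ we have $\varphi_r(x/a)=\varphi_{ar}(x)/a\le\varphi_r(x)/a$. Hence
$$R_{ap}(b\ell)\le(ab)^2R_p(\ell)\qquad\text{for all }a,b\ge1.\tag{4}$$

We use two standard facts about relative entropy. Conditioning on an event of probability $e^{-\ell}$ has relative entropy $\ell$. Also, the marginals of any $\nu$ satisfy $\sum_v\mathrm{KL}(\nu_v\|P)\le\mathrm{KL}(\nu\|P^V)$.

**Lemma 2.** *Let $P,Q$ be distributions on a finite set.*

(a) *If $\|P\|_\infty\le p$, then $\varphi_p(\|Q-P\|_2)\le2\,\mathrm{KL}(Q\|P)$.*

(b) *If $|\xi|\le1$, $\mathbb E_P\xi=0$ and $\mathbb E_P\xi^2\le r$, then $\varphi_r(|\mathbb E_Q\xi|)\le2\,\mathrm{KL}(Q\|P)$.*

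(c) *If $Q=(1-y)P+yP(\cdot\mid A)$ with $y\in[0,1]$, then $\mathrm{KL}(Q\|P)\le\varphi_{P(A)}(y)$.*

*Proof.* The function $h(t)=(1+t)\ln(1+t)-t$ satisfies $h(t)\ge\frac12|t|\ln(1+|t|)$ for $t\ge-1$.

(a) Put $a=Q-P$ and $x=\|a\|_2$, and assume $x>0$. Then
$$2\,\mathrm{KL}(Q\|P)=2\sum_iP(i)\,h\Big(\frac{a_i}{P(i)}\Big)\ge\sum_i\varphi_p(|a_i|)\ge\sum_i a_i^2\,\frac{\varphi_p(x)}{x^2}=\varphi_p(x).$$

(b) For $t\ge0$ we have Bennett's bound $\ln\mathbb E_Pe^{\pm t\xi}\le r(e^t-1-t)$. With $x=|\mathbb E_Q\xi|$, the variational formula for relative entropy gives
$$\mathrm{KL}(Q\|P)\ge\sup_{t\ge0}\{tx-r(e^t-1-t)\}=r\,h(x/r)\ge\varphi_r(x)/2.$$

(c) With $f=dQ/dP$, we have $\mathrm{KL}(Q\|P)=(1-y)\mathbb E_P\ln f+y\ln(1-y+y/P(A))$. The first term is nonpositive by Jensen's inequality. ∎

## 3 Results

We begin with constant error.

**Theorem 3.** *For every $G$ and every $\tau\in(0,1)$,*
$$\operatorname{err}(G,\tau)\le\max\left\{\frac{n}{\tau^2\epsilon^4m},\ \frac{2n}{(1-\tau)^2\epsilon^4m}+\frac{8\,c(G)}{(1-\tau)^2\epsilon^2m^2}\right\}.$$
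*In particular, the error is at most $1/4$ if the first two conditions of (1) hold and*
$$\frac{c(G)}{m^2}\le\frac{(1-\tau)^2\epsilon^2}{64}.$$

For smaller errors we need finer information about $G$.

**Definition 4.** The graph $G$ is *$\theta$-good* for $(n,\epsilon,\delta)$ if the following hold.

1. **Enough comparisons:**
$$m\ge \frac{nL}{\theta^2\epsilon^4}.$$
2. **No dominant vertices:** for every $r\in[\rho,1]$ and every $x\in B_r(L)$,
$$\sum_{v>\delta/r}d_vx_v\le\theta\,\epsilon\sqrt r\,m.$$
3. **No dense parts:** for every $x\in B_{1/n}(L)$,
$$\sum_{uv\in E}x_ux_v\le\frac{\theta\,\epsilon^2m}{n}.$$

Condition 2 omits the $\lfloor\delta/r\rfloor$ largest degrees. These vertices meet a given set of mass $r$ with probability at most $\delta$. When $\delta<\rho$, no vertex is omitted.

**Theorem 5 (Structural theorem).** *There are absolute constants $C_0\ge1$ and $\delta_0\in(0,1/4]$ such that the following hold for all $G,n,\epsilon,\delta$.*

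(a) *If $\tau\in(0,1)$ and $G$ is $\theta$-good with $\theta=\min\{\tau,1-\tau\}/C_0$, then $\operatorname{err}(G,\tau)\le\delta$.*

(b) *If $\delta\le\delta_0$ and $\operatorname{err}(G,\tau)\le\delta$ for some $\tau\in[0,1]$, then $G$ is $C_0$-good. Moreover, $c(G)\le\sum_vd_v^2\le C_0\epsilon^2m^2$.*

Theorem 3 and part (a) are proved in Section 4, and part (b) in Section 5. We first give two applications.

### 3.1 Memory-Constrained Processors

A streaming tester that stores $a$ samples and compares them with $b\ge a$ later ones uses the graph $K_{a,b}$.

**Corollary 6.** *Up to absolute constants, $K_{a,b}$ induces a tester with error at most $\delta_0$ if and only if $ab\gtrsim n/\epsilon^4$ and $a\gtrsim1/\epsilon^2$.*

*Proof.* Here $m=ab$, $c(G)/m^2\le2/a$ and $\sum_vd_v^2/m^2\ge1/a$. Apply Theorem 3 with $\tau=1/2$, and Theorem 5(b). ∎

### 3.2 Centralized and Simultaneous Models

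Suppose that $k$ players hold at most $q$ samples each, and that each compares only her own samples. Then $G$ consists of $k$ parts of size at most $q$, with no edges between parts. The centralized model is the case $k=1$.

**Corollary 7.** *Let $\delta\le\delta_0$ and $\lambda=\min\{1,\epsilon\sqrt{k/n}\}$. The least $q$ for which some such graph and some threshold have error at most $\delta$ is*
$$\Theta\left(1+\frac{\sqrt{nL/k}}{\epsilon^2}+\frac{nL}{k\epsilon^2}\cdot\frac{\lambda}{\ln(1+n\lambda)}\right).$$
*Disjoint cliques with $\tau=1/2$ attain this bound. For $k=1$ it is the expression in the abstract.*

*Proof.* Put $w=\epsilon^2k/n$ and $\psi(x)=\ln(1+nx)/x$. Then $\varphi_{1/n}(x)=x^2\psi(x)$, and the third term is $L/(w\psi(\lambda))$.

*Upper bound.* Take $k$ copies of $K_q$, where $q$ is at least a large constant $K$ times the displayed expression. We check that this graph is $1/(2C_0)$-good. Condition 1 holds because $m\ge kq^2/4$.

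Since $\psi\le n$, we have $kq\ge KL/\epsilon^2$. Let $r\ge\rho$, and let $x\in B_r(L)$ have average $\bar x$. Convexity gives $\varphi_r(\bar x)\le\epsilon^2/K$, so $\bar x\le2\epsilon\sqrt{r/K}$ by (3). As $\sum_vd_vx_v=2m\bar x$, Condition 2 holds.

Now let $x\in B_{1/n}(L)$ have average $a_i$ on clique $i$. Convexity gives $\sum_i\varphi_{1/n}(a_i)\le w\psi(\lambda)/K$. Every $a_i$ is at most $\lambda$: this is trivial if $\lambda=1$, and otherwise $w\psi(\lambda)=\varphi_{1/n}(\lambda)$. Since $\psi$ is decreasing, $\sum_ia_i^2\le w/K$. Condition 3 follows from
$$\sum_{uv\in E}x_ux_v\le\binom q2\sum_ia_i^2\le\frac{\epsilon^2m}{Kn}.$$

*Lower bound.* By Theorem 5(b), $G$ is $C_0$-good. Condition 1 and $m\le kq^2$ give the second term.

For the third term, suppose first that $2C_0\epsilon^2\le n$. Put $j=\lceil2C_0w\rceil\le k$ and $z=\sqrt{2C_0w/j}\in[\lambda/\sqrt2,1]$. Let $x$ equal $z$ on the $j$ parts with the most edges, and $0$ elsewhere. Then $\sum_{uv\in E}x_ux_v\ge z^2jm/k=2C_0\epsilon^2m/n$. By Condition 3, $x\notin B_{1/n}(L)$, so
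$$L<jqz^2\psi(z)\le2\sqrt2\,C_0\,q\,w\,\psi(\lambda).$$

If instead $2C_0\epsilon^2>n$, then $n=O(1)$ and the third term is $O(L/k)$. The tester rejects when all samples are equal, so $\delta\ge n^{-kq}$ and $q=\Omega(L/k)$. ∎

## 4 Proof of the Structural Theorem: Sufficiency

We first reduce to distributions without heavy elements. We then bound the two random terms of (2) separately.

### 4.1 Splitting Heavy Elements, and Proof of Theorem 3

The factor $\sqrt n$ in (1) pays for the variance caused by heavy elements. Their extra collisions only help the tester to reject, so the analysis may discard them.

**Lemma 8.** *For every $\epsilon$-far $P$ there is a distribution $P'$ on a finite set such that $Z$ under $P$ stochastically dominates $Z$ under $P'$. Moreover, $\|P'\|_\infty\le8/n$, and the quantities $g,\alpha$ associated with $P'$ satisfy*
$$\alpha\ge\epsilon^2,\qquad \mathbb E_{P'}\,g^2\le8\alpha,\qquad |g|\le\sqrt{n\alpha}.$$

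*Proof.* Let $y_i=nP(i)$. If $y_i\le8$, keep element $i$ and put $y_i'=y_i$. Otherwise split it into $\lfloor y_i/4\rfloor$ equal elements, each of mass $y_i'/n$ with $y'_i\in[4,6]$. Merging the pieces turns samples of $P'$ into samples of $P$ and preserves every collision. This proves the domination.

Since $\sum_iy_i=n$, we have $\alpha=\frac1n\sum_it_i$, where $t_i=y_i(y_i'-2)+1$. We claim that
$$t_i\ge2\epsilon|y_i-1|-\epsilon^2,\qquad y_i(y_i'-1)^2\le8t_i,\qquad (y_i'-1)^2\le t_i.$$
For an unsplit element, $t_i=(y_i-1)^2$ and all three are immediate. For a split element they follow, respectively, from $t_i\ge2y_i$, from $(y-1)^2\le8(y-2)$ on $[4,6]$, and from $y_i\ge y_i'$.

Averaging the first two inequalities over $i$ gives $\alpha\ge\epsilon^2$ and $\mathbb E_{P'}g^2\le8\alpha$. The third gives $g^2\le\max_it_i\le n\alpha$. ∎

*Proof of Theorem 3.* Collision indicators of disjoint edges are independent. Those of two edges sharing a vertex have covariance $\sum_iP(i)^3-\|P\|_2^4=\operatorname{Var}(g)/n^2$. Hence, as in [Mei21],
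$$\operatorname{Var}(nZ)\le nm(1+\alpha)+c(G)\operatorname{Var}(g).$$
Under $U$, Chebyshev's inequality bounds the rejection probability by $n/(\tau^2\epsilon^4m)$.

For an $\epsilon$-far input, pass to $P'$. Acceptance requires $nZ$ to fall at least $(\alpha-\tau\epsilon^2)m\ge(1-\tau)\alpha m$ below its mean. This has probability at most
$$\frac{n(1+\alpha)}{(1-\tau)^2\alpha^2m}+\frac{8\,c(G)}{(1-\tau)^2\alpha m^2}.$$
Both terms decrease in $\alpha$, and $\alpha\ge\epsilon^2$. ∎

### 4.2 The Linear Term

Define
$$D=\sup_{r\in[\rho,1]}\ \max_{x\in B_r(L)}\ \frac1{\sqrt r}\sum_{v>\delta/r}d_vx_v,$$
so that Condition 2 reads $D\le\theta\epsilon m$.

**Lemma 9.** *Let $(\zeta_v)$ be i.i.d. and finitely valued, with $\mathbb E\zeta_v=0$, $\mathbb E\zeta_v^2\le1$ and $|\zeta_v|\le\rho^{-1/2}$. Then*
$$\Pr\Big[\sum_vd_v\zeta_v>46D\Big]\le\delta/2.$$

*Proof.* Let $H=\{v\in V:v\le\delta/\rho\}$.

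*Vertices outside $H$.* Suppose the event $\sum_{v\notin H}d_v\zeta_v>6D$ has probability at least $\delta^3$, and let $\nu$ be the law conditioned on it. Put $x_v=\sqrt\rho\,|\mathbb E_\nu\zeta_v|$. Lemma 2(b) gives $\sum_v\varphi_\rho(x_v)\le6L$, so $x/6\in B_\rho(L)$. Then $\mathbb E_\nu\sum_{v\notin H}d_v\zeta_v\le6D$, a contradiction. So this event has probability less than $\delta^3$. If $H$ is empty, we are done.

*Degrees in $H$.* Fix $v\in H$ and take $r=2\delta/v\in[\rho,1]$. Let $x_u=1/v$ for $v/2<u\le v$, and $x_u=0$ otherwise. Its cost is at most $\ln(1+1/(2\delta))\le L$. Thus $D\ge d_v/(2\sqrt r)$, that is,
$$d_v^2\le8\delta D^2/v.\tag{5}$$

Next, let $\sigma^2=\sum_{v\in H}d_v^2$. We claim that $\sqrt L\,\sigma\le3D$. If $\sqrt L\,d_1\le\sigma$, then the vector $x_v=\sqrt L\,d_v/\sigma$, supported on $H$, lies in $B_1(L)$ and gives $D\ge\sqrt L\,\sigma$. Otherwise (5) gives $\sqrt L\,\sigma<Ld_1\le L\sqrt{8\delta}\,D\le3D$.

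*The sum over $H$.* Since the $\zeta_v$ are identically distributed, (5) gives, for every $t>0$,
$$\sum_{v\in H}\Pr[d_v\zeta_v>t]\le\sum_{v\ge1}\Pr\big[8\delta D^2\zeta_1^2/t^2>v\big]\le\frac{8\delta D^2}{t^2}.$$
So some summand exceeds $8D$ with probability at most $\delta/8$. By independence, two or more summands exceed $b:=8D/L$ with probability at most $\frac12(\delta L^2/8)^2\le\delta/16$. Outside these two events,
$$\sum_{v\in H}d_v\zeta_v\le8D+\sum_{v\in H}\xi_v,\qquad\text{where }\xi_v=\min\{d_v\zeta_v,b\}.$$

We have $\mathbb E\xi_v\le0$ and $\mathbb E\xi_v^2\le d_v^2$. Using $e^t\le1+t+t^2$ for $t\le1$,
$$\mathbb E\exp\Big(\sum_{v\in H}\xi_v/b\Big)\le e^{\sigma^2/b^2}\le e^{9L/64}.$$
By Markov's inequality, $\Pr[\sum_{v\in H}\xi_v>32D]\le e^{-4L+9L/64}\le\delta^3$.

The three thresholds add up to $46D$. The failure probabilities add up to at most $2\delta^3+3\delta/16\le\delta/2$. ∎

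### 4.3 The Quadratic Term

**Lemma 10.** *If $\|P\|_\infty\le p$ and $\ell\ge1$, then $\Pr\big[|Y|>C\,R_p(\ell)\big]\le2e^{-\ell}$.*

*Proof.* Let $A$ be an event of probability at least $e^{-\ell}$, and let $\nu=P^V(\cdot\mid A)$. We show that $|\mathbb E_\nu Y|\le CR_p(\ell)$. Applying this to the events $\{Y>CR_p(\ell)\}$ and $\{Y<-CR_p(\ell)\}$ proves the lemma.

*Step 1: revealing random samples reduces dependence.* For $S\subseteq V$ let $f(S)=\mathrm{KL}(\nu_S\|P^S)$. For distinct $u,v\notin S$,
$$f(S\cup\{u,v\})-f(S\cup\{u\})-f(S\cup\{v\})+f(S)=I_\nu(X_u;X_v\mid X_S).$$
Let $S$ contain each vertex independently with probability $s$, and put $F(s)=\mathbb Ef(S)$. Differentiating this polynomial twice gives
$$F''(s)=2\sum_{u<v}\mathbb E_S\big[I_\nu(X_u;X_v\mid X_S)\ \big|\ u,v\notin S\big]\ge0.$$
Since $F(0)=0$, $F'(0)\ge0$ and $F(1)\le\ell$, Taylor's formula yields $\int_0^1(1-s)F''(s)\,ds\le\ell$. We may therefore fix $s\in[0,1/2]$ with $F''(s)\le4\ell$.

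Draw $S$ with this density and, independently, $X\sim\nu$. Given $(S,X_S)$, let $Q_v$ be the conditional law of $X_v$, and let $J_{uv}$ be the mutual information of $X_u$ and $X_v$ under the conditional law. Let $E_S$ be the set of edges that avoid $S$. Then
$$\mathbb E\sum_{uv\in E_S}J_{uv}\le2\ell.\tag{6}$$

*Step 2: the conditional marginals are cheap.* Put $\Lambda=-\ln P^V(A\mid X_S)$. For fixed $S$, the density of $\nu_S$ with respect to $P^S$ is at most $e^{\ell-\Lambda}$. Hence $\Pr[\Lambda>\ell+t]\le e^{-t}$ for $t\ge0$. Consequently $a=2\max\{1,\Lambda/\ell\}$ satisfies $\mathbb Ea^2\le20$.

Let $x_v=\|Q_v-P\|_2\le2$ for $v\notin S$, and $x_v=0$ on $S$. Given $(S,X_S)$, the remaining samples have law $P^{V\setminus S}$ conditioned on an event of probability $e^{-\Lambda}$. Lemma 2(a) gives $\sum_v\varphi_p(x_v)\le2\Lambda$, so $x/a\in B_p(\ell)$. Therefore
$$\mathbb E\sum_{uv\in E_S}x_ux_v\le20\,\Phi_p(\ell).\tag{7}$$

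*Step 3: summing over edges.* For $uv\in E_S$, let $\pi_{uv}=\nu(X_u=X_v\mid X_S)$ and $\kappa_{uv}=\langle Q_u,Q_v\rangle$. Note that $\kappa_{uv}\le x_ux_v+2p$. The conditional mean of the term of $Y$ indexed by $uv$ is
$$\langle Q_u-P,Q_v-P\rangle+(\pi_{uv}-\kappa_{uv}).$$
The first part is at most $x_ux_v$ in absolute value. For the second, apply Lemma 2(b) to $\mathbf 1[X_u=X_v]-\kappa_{uv}$, with reference law $Q_u\times Q_v$ and $r=\kappa_{uv}$. Together with (3), it gives
$$|\pi_{uv}-\kappa_{uv}|\le2J_{uv}+\sqrt{2\kappa_{uv}J_{uv}}.$$
This also holds if $\kappa_{uv}=0$, since then $\pi_{uv}=0$.

Each edge lies in $E_S$ with probability $(1-s)^2\ge1/4$, independently of $X$. By (6), (7) and Cauchy–Schwarz,
$$\tfrac14|\mathbb E_\nu Y|\le20\,\Phi_p(\ell)+4\ell+\sqrt{4\ell\,\big(20\,\Phi_p(\ell)+2pm\big)}\le C\,R_p(\ell).\qquad∎$$

### 4.4 Proof of Theorem 5(a)

Since $\theta\le1$, Conditions 1 and 3 give $R(L)\le3\theta\epsilon^2m/n$. Apply Lemma 10 with $p=8/n$ and $\ell=2L$, and use (4). Under any distribution with all masses at most $8/n$, we obtain
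$$n|Y|\le C\theta\epsilon^2m\tag{8}$$
except with probability $2\delta^2\le\delta/2$.

Under $U$, rejection means $nY\ge\tau\epsilon^2m$. For large $C_0$ this is excluded by (8).

For an $\epsilon$-far input, pass to the distribution $P'$ of Lemma 8, and put
$$\zeta_v=\frac{\epsilon\,(\alpha-g(X_v))}{8\alpha}.$$
These variables are centered, and $\mathbb E\zeta_v^2\le\epsilon^2/(8\alpha)\le1$. Since $\alpha$ is an average of $g$, we have $|\alpha-g|\le\min\{8,2\sqrt{n\alpha}\}$. Thus $|\zeta_v|\le\min\{1/\epsilon,\sqrt n\}=\rho^{-1/2}$.

By Lemma 9 and Condition 2, $W\le368\,\theta\alpha m$ except with probability $\delta/2$. Combining this with (8) and $\alpha\ge\epsilon^2$, we get $W-nY\le C\theta\alpha m$ except with probability $\delta$. By (2), acceptance requires $W-nY>(1-\tau)\alpha m$. For large $C_0$ these two inequalities are incompatible. ∎

## 5 Limitations of the Method: Necessity

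We now prove Theorem 5(b). The uniform distribution forces Conditions 1 and 3, and a family of far distributions forces Condition 2. The constant $\delta_0$ is chosen small enough for the finitely many requirements below.

### 5.1 False Rejections

In this subsection $P=U$, and $\|Y\|_k=(\mathbb E|Y|^k)^{1/k}$.

**Lemma 11.** *Let $k$ be even, with $2\le k\le\min\{2m,76m/n\}$, and put $t=\|Y\|_k/2$. Then*
$$t\ge\tfrac18\sqrt{km/n},\qquad t\ge R(k)/C,\qquad \Pr[Y\ge t]\ge e^{-Ck}.$$

*Proof.* *First inequality.* With $\omega=e^{2\pi i/n}$,
$$\mathbf 1[X_u=X_v]-\frac1n=\frac1n\sum_{j=1}^{n-1}\omega^{j(X_u-X_v)}.$$
Any product of these characters has expectation $0$ or $1$. (This is the classical expansion in nowhere-zero flows.) So every term in the expansion of a moment of $Y$ is nonnegative.

In $\mathbb EY^k$, keep only the terms in which $k/2$ distinct edges appear twice each, with opposite frequencies. This gives
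$$\mathbb EY^k\ge\binom m{k/2}\frac{k!}{2^{k/2}}\Big(\frac{n-1}{n^2}\Big)^{k/2}\ge\Big(\frac{km}{2e^2n}\Big)^{k/2},$$
which proves the first inequality.

*Second inequality.* Let $x\in B_{1/n}(k)$ attain $\Phi_{1/n}(k)$, and let $H=\{v:\ln(1+nx_v)>k\}$. Then $\sum_{v\in H}x_v\le1$. By (3) and Cauchy–Schwarz, the sum of $x$ over any neighborhood is at most $k+\sqrt{km/n}$. So the edges meeting $H$ contribute at most $k+\sqrt{km/n}$ to $\Phi_{1/n}(k)$.

Let $y$ equal $x$ outside $H$, and $0$ on $H$. Let $\nu$ be the product law in which sample $v$ is set to the element $1$ with probability $y_v$, and is uniform otherwise. Then
$$\mathbb E_\nu Y=(1-1/n)\sum_{uv\in E}y_uy_v.$$
Write $f_v=d\nu_v/dU$ and $a=1/(k-1)$. Jensen's inequality gives $\mathbb E_Uf_v^a\le1$, so
$$\mathbb E_Uf_v^{1+a}=\mathbb E_{\nu_v}f_v^a\le1-y_v+y_v(1+ny_v)^a\le1+4a\,\varphi_{1/n}(y_v).$$
The last step uses $a\ln(1+ny_v)\le2$, and $e^z\le1+4z$ on $[0,2]$.

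Multiplying over $v$ gives $\mathbb E_U\prod_vf_v^{1+a}\le e^{4ak}\le e^8$. The exponents $k$ and $1+a$ are conjugate, so Hölder's inequality yields $\mathbb E_\nu Y\le e^8\|Y\|_k$. Altogether,
$$\Phi_{1/n}(k)\le2e^8\|Y\|_k+k+\sqrt{km/n}.$$
Since $k\le\sqrt{76km/n}$, the first inequality now gives $R(k)\le Ct$.

*Third inequality.* By Lemma 10 and (4), $\Pr[|Y|>Cb^2R(k)]\le2e^{-bk}$ for all $b\ge1$. Integrating this tail gives $\|Y\|_{2k+2}\le CR(k)\le C\|Y\|_k$.

The odd moment $\mathbb EY^{k+1}$ is nonnegative. Hence the positive part $Y_+$ satisfies
$$\mathbb EY_+^{k+1}\ge\tfrac12\mathbb E|Y|^{k+1}\ge\tfrac12\|Y\|_k^{k+1}\ge2t^{k+1}.$$
The Paley–Zygmund inequality for $Y_+^{k+1}$ gives
$$\Pr[Y\ge t]\ge\frac1{16}\left(\frac{\|Y\|_k}{\|Y\|_{2k+2}}\right)^{2k+2}\ge e^{-Ck}.\qquad∎$$

**Lemma 12.** *If $\operatorname{err}(G,\tau)\le\delta\le\delta_0$, then $R(L)\le C\epsilon^2m/n$. In particular, Conditions 1 and 3 hold with $\theta=C$.*

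*Proof.* The uniform distribution on $\lfloor n/2\rfloor\ge n/3$ elements is $1$-far, and under it $\mathbb EZ\le3m/n$. The tester accepts when $Z=0$, so we must have $m\ge n/6$.

We next show that $L\le Cm/n$. Recall that $T\le2m/n\le m$.

- If $n<32$, then under $U$ all non-isolated vertices agree with probability at least $n^{-2m}$. This causes rejection, so $L\le2m\ln n\le Cm/n$.
- If $n\ge32$, then Lemma 11 applies with $k=2\lceil32m/n\rceil$ and gives $t\ge m/n$. The event $Y\ge t$ causes rejection, so $L\le Ck\le Cm/n$.

Now take $k=2\lfloor L/K\rfloor$. Choose the absolute constant $K$ so large that $k\le m/n$ and the bound $e^{-Ck}$ of Lemma 11 exceeds $\delta$. For small $\delta_0$ we have $k\ge\max\{2,L/K\}$.

The event $Y\ge t$ has probability greater than $\delta$, so it cannot imply rejection. Thus $t<\tau\epsilon^2m/n$, and $R(k)\le C\epsilon^2m/n$. By (4), the same bound holds for $R(L)$ with a larger constant. ∎

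### 5.2 False Acceptances

**Lemma 13.** *If $\operatorname{err}(G,\tau)\le\delta\le\delta_0$, then $\sum_vd_v^2\le C\epsilon^2m^2$, and Condition 2 holds with $\theta=C$.*

*Proof.* If $\epsilon^2>1/48$, both claims follow from $d_v\le m$ and $\sum_vd_v=2m$. So assume $\epsilon^2\le1/48$, and put $k_0=\lfloor n/2\rfloor\ge n/3$.

*Step 1: the hard distributions.* For an integer $k$ with $16\epsilon^2n\le k\le k_0$, let $\beta=2\epsilon\sqrt{n/k}\in[2\epsilon,1/2]$. Form $k_0$ disjoint pairs of elements. Define $P_k$ by giving masses $(1\pm\beta)/n$ to $k$ of the pairs, and masses $(1\pm2\epsilon)/n$ to the others. An unpaired element gets mass $1/n$.

Then $P_k$ is $\epsilon$-far and $\|P_k\|_\infty\le2/n$. By the symmetry within pairs,
$$\mathbb E_{P_k}\,g^2=\alpha=\frac1n\sum_ig(i)^2\in[8\epsilon^2,12\epsilon^2].$$
By Lemmas 10 and 12 and (4), we have $nY\le C\epsilon^2m$ under $P_k$, except with probability $\delta$. The tester accepts whenever $nZ<m$. By (2), there is therefore an absolute constant $K$ such that $s=K\epsilon^2m$ satisfies
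$$\Pr_{P_k}[W>s]\le2\delta\qquad\text{for every admissible }k.\tag{9}$$

*Step 2: the sum of squared degrees.* Take $k=k_0$. Then $|\alpha-g|\le7\epsilon$ and $\operatorname{Var}(g)=\alpha(1-\alpha)\ge6\epsilon^2$. Let $\sigma^2=\operatorname{Var}W\ge6\epsilon^2\sum_vd_v^2$. Independence gives $\mathbb EW^4\le C\sigma^4$.

By Hölder's inequality, $\mathbb EW_+=\frac12\mathbb E|W|\ge\sigma/C$. Paley–Zygmund then gives $\Pr[W>\sigma/C]\ge1/C$. For small $\delta_0$, (9) forces $\sigma\le Cs$, which proves $\sum_vd_v^2\le C\epsilon^2m^2$.

Increasing $K$ preserves (9). We may thus also assume
$$\operatorname{Var}_{P_k}W\le12\epsilon^2\sum_vd_v^2\le s^2/4\qquad\text{for every admissible }k.\tag{10}$$

*Step 3: choosing the scale.* Fix $r\in[\rho,1]$ and $x\in B_r(L)$. Let $j=\lfloor\delta/r\rfloor+1$ be the first vertex counted in Condition 2. If $j>|V|$, there is nothing to prove.

Take $k=\min\{\lceil32rn\rceil,k_0\}$. It is admissible because $r\ge\epsilon^2$, and $k\le33rn$ because $r\ge1/n$. Let $A$ consist of the lighter elements of the $k$ distinguished pairs, and put $a=P_k(A)\ge k/(2n)$. On $A$, the function $\alpha-g$ equals $b:=\alpha+\beta$. For $\delta_0\le1/96$ we have
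$$b\ge\frac{\epsilon}{3\sqrt r},\qquad a\ge\min\Big\{16r,\frac16\Big\}\ge\frac r6,\qquad ja\ge16\delta.$$

*Step 4: no counted degree is large.* Let $N$ count the vertices $v\le j$ for which $X_v\in A$ and the other terms of $W$ sum to at least $-s$. By (10), Chebyshev's inequality and independence, $\mathbb EN\ge\frac34ja$. Also $\mathbb EN^2\le ja+(ja)^2$. Hence
$$\Pr[N>0]\ge\frac9{16}\cdot\frac{ja}{1+ja}\ge\frac{9\delta}{1+16\delta}>2\delta.$$
When $N>0$ we have $W\ge bd_j-s$. So (9) implies $bd_j\le2s$.

*Step 5: changing the measure.* Put $y_v=x_v/6$ for $v\ge j$, and $y_v=0$ otherwise. Let $\nu$ be the product of the laws $(1-y_v)P_k+y_vP_k(\cdot\mid A)$. By Lemma 2(c),
$$\mathrm{KL}(\nu\|P_k^V)\le\sum_v\varphi_{r/6}(x_v/6)\le L/6.$$
Let $M=\mathbb E_\nu W=b\sum_vd_vy_v$. By (10) and Step 4,
$$\operatorname{Var}_\nu W\le s^2/4+b^2\sum_vd_v^2y_v\le s^2/4+2sM.$$

Suppose that $M\ge8s$. Then $\nu(W>s)\ge1/2$ by Chebyshev's inequality. Data processing for this event gives
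$$\frac L6\ge\frac12\ln\frac1{\Pr_{P_k}[W>s]}-\ln2.$$
Thus $\Pr_{P_k}[W>s]\ge\delta^{1/3}/4>2\delta$, contradicting (9). We conclude that $M<8s$, and so
$$\sum_{v>\delta/r}d_vx_v=\frac{6M}b\le144K\,\epsilon\sqrt r\,m.\qquad∎$$

Lemmas 12 and 13 together prove Theorem 5(b).

### 5.3 Discussion

Theorem 5 shows that, up to the constant in Definition 4, the threshold $\tau=1/2$ is as good as any other on every graph. At error $\delta_0$, the two numbers $|E|$ and $c(G)$ singled out by Meir do determine whether a graph works, once the factor $\sqrt n$ is removed.

The necessity statement concerns the threshold rule of Definition 1, and errors at most $\delta_0$. In that range, Condition 1 includes the bound $|E|=\Omega(n/\epsilon^4)$ that Meir conjectured for error $1/4$. We do not prove necessity for errors between $\delta_0$ and $1/4$, and we have not optimized the constants.

## Appendix A: More Comparisons Can Hurt

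Meir observed that joining one vertex of a long cycle to all the others destroys condition (1). He left open whether adding edges can make a tester less reliable. It can, on that same example.

**Proposition 14.** *Fix an even $n$ and $\epsilon<1/2$. Let $H_N$ be the $N$-cycle, and obtain $G_N$ by joining one of its vertices to all the others. Then $\operatorname{err}(H_N,1/2)\to0$ as $N\to\infty$, whereas $\operatorname{err}(G_N,\tau)>1/4$ for all large $N$ and all $\tau\in[0,1]$.*

*Proof.* The first claim follows from Theorem 3, since $m=N$ and $c(H_N)=2N$.

For the second, let $P$ give mass $(1+\epsilon)/n$ to half of the elements and $(1-\epsilon)/n$ to the rest. With probability $(1-\epsilon)/2>1/4$, the special vertex receives a light element. Conditioned on this, the weak law of large numbers gives
$$nZ/N\to(1+\epsilon^2)+(1-\epsilon)<2$$
in probability. On the other hand, $nT/N\ge(2N-3)/N$ for every $\tau$. So the conditional acceptance probability tends to $1$, uniformly in $\tau$. ∎
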